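# THE NUMBER OF POLICY ITERATIONS IN DISCRETE–TIME STOCHASTIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many steps policy iteration needs, in the worst case, on discounted stochastic control problems with Lipschitz costs and transition densities. The rate is governed by the dimension $m$ of the control space, and not by that of the state space. Let $\alpha$ be the discount factor, $\epsilon$ the accuracy, and $L=\log\frac1{(1-\alpha)\epsilon}$. Under an accessibility (mixing) condition, the worst-case number of steps is $(m+o(1))L/\log L$, uniformly in $\alpha$. Without that condition, and for $m\ge2$, it is $L/\log(1+(1-\alpha)L^{1/m})$, to within a factor $O((\log L)^{1/m})$. No convexity, differentiability, or uniqueness of minimizers is assumed.

## 1. INTRODUCTION AND SUMMARY

This paper concerns the speed of policy iteration [8] on the continuous-state Markov Decision Problems (MDPs) whose complexity was studied by Chow and Tsitsiklis [4], [5]. Such a problem has a state space $S\subset[0,1]^n$ and a control space $C=[0,1]^m$. Its optimal cost $J^*$ is the fixed point of the operator

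$$TJ(x)=\min_{u\in U(x)}\Big[g(x,u)+\alpha\int_S J(y)P(y|x,u)\,dy\Big],$$

where $g$ and $P$ are Lipschitz continuous. Policy iteration alternates between computing the cost $J_t$ of the current policy and choosing a new policy that attains the minimum in $TJ_t$.

Write $\beta=1-\alpha$ and $L=\log(1/(\beta\epsilon))$. The contraction property of $T$ shows that $O(L/\beta)$ steps give accuracy $\epsilon$. The analogy with Newton's method [15] suggests about $\log L$ steps. In [4, Subsection 7.3], arguments based on this analogy are described as heuristic, and good rigorous bounds are judged difficult to obtain. Much has since been proved about policy iteration (see Subsection 5.4), but its worst-case rate on this class, and the feature of a problem that determines it, do not seem to have been considered.

We show that the deciding feature is the dimension of the control space. Under the accessibility condition of [4], and for $m\ge2$, the worst-case error after $t$ steps satisfies

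$$\big(c_1t^{-1/m}\big)^t\ \le\ \sup\ \beta\|J_t-J^*\|_\infty\ \le\ \big(c_2t^{-1/m}\big)^t. \tag{1.1}$$

The constants are independent of $\alpha$ and $n$. For every $m\ge1$, the worst-case number of steps is

$$N_{\rm acc}(\alpha,\epsilon)=(m+o(1))\,\frac{L}{\log L}. \tag{1.2}$$

Without accessibility, and for $m\ge2$, the worst-case number of steps satisfies

$$\frac{c_3L}{\log\big(1+\beta L^{1/m}\big)}\ \le\ N(\alpha,\epsilon)\ \le\ \frac{c_4L}{\log\big(1+\beta (L/\log L)^{1/m}\big)}. \tag{1.3}$$

For fixed $\epsilon$ and $\alpha\uparrow1$, this equals $\beta^{-1}(\log\beta^{-1})^{1-1/m+o(1)}$.

The upper bounds come from one observation. A step can be slow only if its controls are, on average over the states, far from all controls used much later in the run. A bounded subset of $\mathbb R^m$ has limited room for such points.

**Outline of the paper**

Section 2 contains the assumptions and the problem statement. In Section 3, we relate the progress of the algorithm to a packing problem in $C$. Section 4 proves the upper bounds, first under accessibility (the "special case") and then without it (the "general case"). Section 5 proves the lower bounds and compares the results with earlier work. Section 6 gives extensions and lists the remaining gaps.

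## 2. MARKOV DECISION PROBLEMS AND POLICY ITERATION

### 2.1. Notation and Assumptions

We write $|\cdot|$ for the maximum norm on Euclidean space, and $\|\cdot\|_1$ for the $L^1$ norm on $S$ with respect to Lebesgue measure $\lambda$. For a measure or density $\nu$, we write $\nu(f)$ for the integral of $f$. All functions on $S$ are bounded and Borel measurable.

We use the model of [4], with $n,m\ge1$ and $\alpha\in[1/2,1)$. The set $S$ is Borel, and the constraint sets $U(x)\subset C$ are nonempty and have a closed graph in $S\times C$. There is a constant $K\ge1$ such that:

**A.1:** $g$ is $K$-Lipschitz in each of $x$ and $u$.

**A.2:** $P$ is $K$-Lipschitz in each of $y$, $x$ and $u$.

**A.3:** $x\mapsto U(x)$ is $K$-Lipschitz in the Hausdorff metric.

**A.4:** $P(\cdot|x,u)$ is a probability density on $S$, bounded by $K$.

Let $\Pi$ be the set of Borel maps $\mu$ with $\mu(x)\in U(x)$ for all $x$. For $\mu\in\Pi$, let $P_\mu$ be the integral operator with kernel $P(y|x,\mu(x))$. Let $T_\mu J=g(\cdot,\mu(\cdot))+\alpha P_\mu J$, and let $J_\mu$ be the fixed point of $T_\mu$. The minimum defining $TJ$ is attained by some $\mu\in\Pi$ [2, Proposition 7.33]. In particular, there is an optimal policy $\mu^*$. Since $\lambda(S)\le1$,

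$$\|P_\mu f\|_1\le\|P_\mu f\|_\infty\le K\|f\|_1. \tag{2.1}$$

The *$k$-stage accessibility condition with rate* $\rho\in(0,1)$ requires a probability density $\nu$ such that every product of $k$ kernels $P_\mu$ is at least $\rho\nu(y)$, for every initial state. Under this condition, $\sup J^*-\inf J^*$ is bounded by a constant depending only on $K,k,\rho$ [4, Theorem 4.1(b)].

### 2.2. Policy Iteration

A *run* is a sequence $\mu_0,\mu_1,\ldots$ in $\Pi$ such that $T_{\mu_{t+1}}J_t=TJ_t$, where $J_t=J_{\mu_t}$. Define

$$e_t=J_t-J^*,\qquad d_t=J_{t-1}-J_t,\qquad \Delta_\mu=T_\mu J^*-J^*\ge0,$$

and abbreviate $P_{\mu_t},\Delta_{\mu_t}$ to $P_t,\Delta_t$. Then $(I-\alpha P_t)e_t=\Delta_t$ and $(I-\alpha P_t)d_t=J_{t-1}-TJ_{t-1}\ge0$. It follows that $J_t\le TJ_{t-1}$ and

$$d_t\ge\alpha P_td_t\ge0,\qquad 0\le e_t\le\alpha P_{\mu^*}e_{t-1},\qquad e_t=\sum_{s>t}d_s. \tag{2.2}$$

### 2.3. Problem Statement

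Fix $n,m,K$. Let $N(\alpha,\epsilon)$ be the least $t$ such that $\|e_t\|_\infty\le\epsilon$ for every run of every MDP satisfying A.1–A.4 with discount factor $\alpha$. Define $N_{\rm acc}(\alpha,\epsilon)$ in the same way for the problems that also satisfy the accessibility condition with given $k,\rho$.

Asymptotic statements about these quantities refer to $L\to\infty$ and are uniform in $\alpha$. The letter $c$ denotes a positive constant that may change from line to line. Unless otherwise stated, it depends only on $n,m,K$ and, in the special case, on $k,\rho$.

## 3. A MEASURE OF PROGRESS

### 3.1. The Basic Inequality

In the general case, let $\gamma_t=0$. In the special case, let $\gamma_t=\inf_x d_t(x)$. In both cases, put

$$\bar\gamma_t=\sum_{s>t}\gamma_s,\qquad \tilde e_t=e_t-\alpha\bar\gamma_t=\sum_{s>t}(d_s-\alpha\gamma_s)\ \ge\ \beta\bar\gamma_t,$$

$$b_t=\|\tilde e_t\|_1,\qquad a_t=b_{t-1}-b_t=\|d_t-\alpha\gamma_t\|_1 .$$

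Let $t\ge1$ and $\mu\in\Pi$. The choice of $\mu_t$ gives $\Delta_t+\alpha P_te_{t-1}\le\Delta_\mu+\alpha P_\mu e_{t-1}$. Substituting $e_{t-1}=e_t+d_t$, we get $(I-\alpha P_\mu)e_t\le\Delta_\mu+\alpha(P_\mu-P_t)d_t$. The operator $P_\mu-P_t$ annihilates constants, so A.2 yields the pointwise inequality

$$(I-\alpha P_\mu)e_t\ \le\ \Delta_\mu+Ka_t\,|\mu-\mu_t|. \tag{3.1}$$

**Lemma 3.1:** There is a number $B\ge1$, equal to $K/\beta$ in the general case and depending only on $K,k,\rho$ in the special case, such that:

a) If $\mu\in\Pi$, $f\ge0$ and $(I-\alpha P_\mu)e_t\le f$, then $b_t\le B\|f\|_1$.

b) $\|\Delta_t\|_1\le b_t$.

c) $\|e_{t+1}\|_\infty\le (c/\beta)\,b_t/b_0$, where $0/0=0$ and $c$ is independent of $n$ and $m$.

**Proof:** Part (b) follows from $\Delta_t=\tilde e_t-\alpha P_t\tilde e_t+\alpha\beta\bar\gamma_t$ and $\tilde e_t\ge\beta\bar\gamma_t$.

In the general case, (a) follows from $e_t\le\sum_j\alpha^jP_\mu^jf$ and (2.1). For (c), Eqs. (2.1)–(2.2) give $\|e_{t+1}\|_\infty\le Kb_t$. Also, $b_0\le2K/\beta$, because $\sup g-\inf g\le2K$.

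In the special case, Eq. (2.2) and accessibility give

$$d_t\ge\alpha^kP_t^kd_t\ge\alpha^k\big[\gamma_t+\rho\,\nu(d_t-\gamma_t)\big].$$

Taking the infimum over $x$, we find $\nu(d_t-\gamma_t)\le k2^k\beta\gamma_t/\rho$. Let $\kappa=\frac12(1+k2^k/\rho)^{-1}$, so that $\kappa\le\rho$. Summation over time yields $\kappa\nu(\tilde e_t)\le\alpha\beta\bar\gamma_t$.

The hypothesis of (a) therefore implies $\tilde e_t\le f+P_\mu\tilde e_t-\kappa\nu(\tilde e_t)$. Substitute the weaker inequality $\tilde e_t\le f+P_\mu\tilde e_t$ into the middle term $k-1$ times. This gives

$$\tilde e_t\le F+R\tilde e_t,\qquad F=\sum_{j<k}P_\mu^jf,\qquad R(y|x)=P_\mu^k(y|x)-\kappa\nu(y).$$

The kernel $R$ takes values in $[0,K]$ and has mass $1-\kappa$. Hence $\tilde e_t\le\sum_iR^iF$, and $\|R^iF\|_\infty\le K(1-\kappa)^{i-1}\|F\|_1$ for $i\ge1$. This proves (a) with $B=kK(1+K/\kappa)$.

For (c), note that $\beta\bar\gamma_t\le P_{\mu^*}\tilde e_t\le Kb_t$. Thus $\|e_{t+1}\|_\infty\le Kb_t+\alpha\bar\gamma_t\le Kb_t/\beta$. Finally, (a) gives $b_0\le B\|\Delta_0\|_1\le B(2K+\sup J^*-\inf J^*)\le c$. **q.e.d.**

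When $t\ge1$ and $b_t>0$, we call $\theta_t=b_t/a_t$ the *slowness* of step $t$. Thus $b_{t-1}/b_t=1+1/\theta_t$. Equation (3.1) with $\mu=\mu^*$, together with Lemma 3.1(a), shows that $a_t>0$ and

$$\theta_t\le BK. \tag{3.2}$$

### 3.2. Packing the Controls

Let $\omega(p)=p^{-1/m}$ if $m\ge2$, and $\omega(p)=(1+\log p)/p$ if $m=1$. Let

$$\Phi(p)=2\sum_{j=1}^pj^{-1/m}\le4p\,\omega(p).$$

**Lemma 3.2:** Given $v_1,\ldots,v_p\in C$, let $\delta_i=\min_{j>i}|v_i-v_j|$ for $i<p$, and let $\delta_p=1$. Then $\sum_i\delta_i\le\Phi(p)$.

**Proof:** Let $q$ be a positive integer. The points with $\delta_i>1/q$ are pairwise more than $1/q$ apart, so there are at most $q^m$ of them. For $j\ge2$, take $q=\lceil j^{1/m}\rceil-1\ge j^{1/m}/2$. Then $q^m<j$, so the $j$th largest $\delta_i$ is at most $2j^{-1/m}$. The largest is at most 1. **q.e.d.**

**Lemma 3.3:** Let $1\le t_1<\cdots<t_p$, with $b_{t_p}>0$ and $b_{t_{i+1}}\le b_{t_i}/(4B)$ for $i<p$. Then $\sum_i\theta_{t_i}\le2BK\,\Phi(p)$.

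**Proof:** For each $x$, define $\delta_i(x)$ as in Lemma 3.2 from the points $\mu_{t_i}(x)$. Fix $i<p$. Let $\mu(x)$ be the first of the points $\mu_{t_j}(x)$, $j>i$, that is nearest to $\mu_{t_i}(x)$. Then $\mu\in\Pi$ and $\Delta_\mu\le\sum_{j>i}\Delta_{t_j}$. By Lemma 3.1(b), $\|\Delta_\mu\|_1\le b_{t_i}/(2B)$.

Equation (3.1) and Lemma 3.1(a) now give $b_{t_i}\le b_{t_i}/2+BKa_{t_i}\|\delta_i\|_1$. That is, $\theta_{t_i}\le2BK\|\delta_i\|_1$. The same bound holds for $i=p$, by taking $\mu=\mu^*$. Sum over $i$ and apply Lemma 3.2 under the integral. **q.e.d.**

### 3.3. Counting the Steps

Fix $\tau\ge1$ with $b_\tau>0$. The *level* of a step $t\in\{1,\ldots,\tau\}$ is $\lfloor\log_2(b_0/b_t)\rfloor$. From each occupied level, choose a step of maximal slowness, and call it the *representative* of that level. Let $\Sigma$ be the total slowness of the representatives.

**Lemma 3.4:** We have $b_\tau/b_0\le(3\Sigma/\tau)^\tau$. Furthermore, if $\log(b_0/b_\tau)\le E$, then $\tau\le3E/\log(1+E/\Sigma)$.

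**Proof:** Both claims are immediate if $\tau\le\Sigma$, so assume $\tau>\Sigma$.

Suppose that the representative of level $l$ has slowness $\theta$. Each step in that level has $a_t>b_02^{-l-1}/\theta$. The steps after the first one have $\sum a_t<b_02^{-l-1}$. The level therefore contains at most $1+\theta$ steps, and so there are at least $\tau-\Sigma$ representatives. By the convexity of $\theta\mapsto\log(1+1/\theta)$,

$$\log(b_0/b_\tau)=\sum_{t=1}^\tau\log(1+1/\theta_t)\ \ge\ (\tau-\Sigma)\log(\tau/\Sigma).$$

Since $\Sigma\log(\tau/\Sigma)\le\tau$, the first claim follows.

For the second, put $y=\tau/\Sigma-1$ and $X=E/\Sigma$, so that $y\log(1+y)\le X$. The number $y_0=2X/\log(1+X)$ is at least $\sqrt{1+X}$, and hence $y_0\log(1+y_0)\ge X$. Thus $y\le y_0$, and $\tau/\Sigma\le1+y_0\le3X/\log(1+X)$. **q.e.d.**

## 4. UPPER BOUNDS

### 4.1. The Special Case

**Theorem 4.1:** Under the accessibility condition, every run satisfies

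$$\|J_{\tau+1}-J^*\|_\infty\le\beta^{-1}\big(c\,\omega(\tau)\big)^\tau,\qquad\tau\ge1,$$

where $c$ depends only on $K,k,\rho$. Without that condition, the same bound holds with $c$ depending only on $K$ and $\alpha$.

**Proof:** By Lemma 3.1(c), we may assume $b_\tau>0$. Divide the representatives into classes according to their levels modulo $r=\lceil\log_2(4B)\rceil+1$. Lemma 3.3 applies to each class, so $\Sigma\le2rBK\Phi(\tau)\le8rBK\,\tau\omega(\tau)$. Now use Lemmas 3.4 and 3.1(c). **Q.E.D.**

### 4.2. The General Case

When $B=K/\beta$, Lemma 3.3 compares only steps that are about $\log(1/\beta)$ levels apart. For fixed $\epsilon$, this is comparable to the total number of levels, and the lemma gives no improvement over $O(L/\beta)$. We need a separation requirement that does not involve $\alpha$. It is here that we use the Lipschitz continuity of $P$ in $y$.

**Lemma 4.1:** There are constants $c_0,c$, depending only on $K$ and $n$, with the following property. Let $1\le t_1<\cdots<t_p$, with $b_{t_p}>0$ and $b_{t_{i+1}}\le p^{-c_0}b_{t_i}$ for $i<p$. Then $\sum_i\theta_{t_i}\le c\,\Phi(p)/\beta$.

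**Proof:** Throughout the proof, a subscript $i$ or $j$ stands for $t_i$ or $t_j$. Let $D=\lceil2K\rceil^n$, $\eta=1/(2D)$, and $c_0=3D+3+\log_2(4K)$. If $p=1$ or $p\ge1/\beta$, Lemma 3.3 applies. We therefore assume $2\le p<1/\beta$.

*Step 1: Regeneration cells.* Partition $S$ into at most $D$ cells of diameter at most $1/(2K)$. For every $(x,u)$, Assumptions A.2 and A.4 give

$$\sum_\sigma\lambda(\sigma)\inf_{y\in\sigma}P(y|x,u)\ge\tfrac12 .$$

Hence some cell $\sigma$ satisfies $P(\cdot|x,u)\ge\eta\nu_\sigma$, where $\nu_\sigma$ is the uniform density on $\sigma$. For such a cell, $\nu_\sigma\le K/\eta$. Let $\sigma_j(x)$ be the first such cell for $u=\mu_j(x)$.

Define the occupation measure $\pi_j=\beta\lambda(I-\alpha P_j)^{-1}$, which satisfies $\pi_j(\Delta_j)=\beta b_j$. Give each cell the weight $w_j(\sigma)=\pi_j\{x:\sigma_j(x)=\sigma\}$. For some $\kappa\in\{1,p^{-3},\ldots,p^{-3D}\}$, none of these weights lies in $(\kappa p^{-3},\kappa]$. Choose such a $\kappa$, and let $\mathcal H$ be the set of cells of weight greater than $\kappa$.

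There are at most $(D+1)2^D$ possible pairs $(\kappa,\mathcal H)$. It suffices to bound the total slowness of the indices sharing one pair, and we now consider only those indices.

*Step 2: Excursions.* Let $Y_j=\{x:\sigma_j(x)\notin\mathcal H\}$. Let $R_j(\cdot|x)$ equal $P_j(\cdot|x)$ for $x\in Y_j$, and $P_j(\cdot|x)-\eta\nu_{\sigma_j(x)}$ otherwise. Define

$$\Lambda_j=\sum_{l\ge0}\alpha^lR_j^l,\qquad\chi_j=1_{Y_j}+\frac{\kappa p^{-3}}{\beta b_j}\,\Delta_j,\qquad G_j=\Lambda_j\chi_j .$$

Then $\pi_j(\chi_j)\le(D+1)\kappa p^{-3}$. The equation $\pi_j=\beta\lambda+\alpha\pi_jP_j$ can be rewritten as

$$\pi_j=\Big(\beta\lambda+\alpha\eta\sum_{\sigma\in\mathcal H}w_j(\sigma)\nu_\sigma\Big)\Lambda_j .$$

Integrating $\chi_j$, we obtain

$$\beta\|G_j\|_1\le cp^{-3},\qquad\nu_\sigma(G_j)\le cp^{-3}\quad(\sigma\in\mathcal H). \tag{4.1}$$

Since $(I-\alpha R_j)1\ge\eta1_{S\setminus Y_j}$, we also have

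$$\Lambda_j1\le1/\eta+G_j. \tag{4.2}$$

Let $X_j=\{x:G_j(x)\le1/p\}$. We claim that, for $\sigma\in\mathcal H$,

$$\nu_\sigma\Lambda_j\text{ has a density bounded by }c,\qquad(\nu_\sigma\Lambda_j)(S\setminus X_j)\le c/p. \tag{4.3}$$

By (4.1)–(4.2), this measure has mass at most $c$. Its density is at most $K/\eta$ plus $K$ times its mass, which proves the first assertion.

For the second, write $\nu_\sigma\Lambda_j=\sum_l\xi_l$, where $\xi_l=\nu_\sigma(\alpha R_j)^l$. Because $\alpha R_jG_j\le G_j$, we have $\xi_l(G_j)\le cp^{-3}$, and so $\xi_l(S\setminus X_j)\le cp^{-2}$. This handles the terms with $l<p$. The masses $\xi_l(1)$ are nonincreasing and have a bounded sum, so $\xi_p(1)\le c/p$. By (4.2), the remaining terms have total mass $\xi_p(\Lambda_j1)\le c/p$.

*Step 3: Truncating the error.* Fix an index $i$ other than the last. Let $M=\max_{\sigma\in\mathcal H}\nu_\sigma(e_i)$, with $M=0$ if $\mathcal H$ is empty. Put

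$$\phi=\frac{e_i-M}{K^2a_i},\qquad z=\frac{\beta M}{K^2a_i}\ge0 .$$

For $j>i$, the separation hypothesis and (3.2) give

$$\Delta_j\le p^{3D+3}\beta b_j\chi_j\le\beta b_i\chi_j\le K^2a_i\chi_j .$$

Also, $P_j\phi\le R_j\phi$ by the definition of $M$. Equation (3.1) with $\mu=\mu_j$ therefore yields

$$\phi+z\le\chi_j+|\mu_j-\mu_i|+\alpha R_j\phi. \tag{4.4}$$

In particular, $(I-\alpha R_j)(\phi+z)\le\chi_j+1$. By (4.2), $\phi+z\le1/\eta+2G_j$. If we set $\psi=\min\{(\phi+z)^+,1/\eta\}$, it follows that

$$\phi\le\phi+z\le\psi+2G_j\qquad\text{for every }j>i. \tag{4.5}$$

Insert (4.5) into the right-hand side of (4.4), and use $G_j=\chi_j+\alpha R_jG_j$. The result is

$$\psi\le|\mu_j-\mu_i|+\alpha R_j\psi+2G_j\qquad\text{for every }j>i. \tag{4.6}$$

*Step 4: Nearest later controls.* For $x\in X_i$, let $\delta_i(x)$ be the minimum of $|\mu_j(x)-\mu_i(x)|$ over those $j>i$ for which $x\in X_j$ and $\sigma_j(x)=\sigma_i(x)$. Let $\delta_i(x)=1$ if there is no such $j$, and let $\delta_i=0$ outside $X_i$. Applying Lemma 3.2 separately for each cell gives

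$$\sum_i\delta_i(x)\le D\,\Phi(p). \tag{4.7}$$

When $\sigma_j(x)=\sigma_i(x)$, the kernels $R_j-R_i$ and $P_j-P_i$ agree at $x$. In that case, $R_j\psi(x)\le R_i\psi(x)+(K/\eta)|\mu_j(x)-\mu_i(x)|$. Use (4.6) with the minimizing $j$ at the points of $X_i$ where one exists, and use $\psi\le1/\eta$ elsewhere. We obtain

$$(I-\alpha R_i)\psi\le c\,\big(\delta_i+1/p+1_{S\setminus X_i}\big).$$

By (4.3), $\nu_\sigma(\psi)\le c(\|\delta_i\|_1+1/p)$ for all $\sigma\in\mathcal H$. The cell attaining $M$ has $\nu_\sigma(\phi)=0$. Equations (4.5) and (4.1) therefore give

$$z\le c\,(\|\delta_i\|_1+1/p),$$

which also holds if $\mathcal H$ is empty. Finally, for any $j>i$,

$$\theta_i\le K^2\Big(\int_S\phi\,d\lambda+\frac z\beta\Big)\le K^2\Big(\frac1\eta+2\|G_j\|_1+\frac z\beta\Big)\le\frac c\beta\Big(\|\delta_i\|_1+\frac1p\Big).$$

The last inequality uses (4.1) and $p<1/\beta$. Sum over $i$ using (4.7), and bound the slowness of the last index by (3.2). **q.e.d.**

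**Theorem 4.2:** For every $m\ge1$,

$$N(\alpha,\epsilon)=O\left(\frac{L}{\log\big(1+\beta/\omega(L/\log L)\big)}\right).$$

**Proof:** Suppose that $\tau\ge1$, $\|e_{\tau+1}\|_\infty>\epsilon$, and $L$ is large. Lemma 3.1(c) gives $b_\tau>0$ and $\log(b_0/b_\tau)\le2L$. There are thus at most $3L$ possible levels.

Divide the representatives into classes according to their levels modulo $r=\lceil c_0\log_2(3L)\rceil+1$. Each class has at most $\lceil3L/r\rceil$ members and satisfies the hypothesis of Lemma 4.1. Hence

$$\Sigma\le\frac{cr}\beta\,\Phi(\lceil3L/r\rceil)\le\frac{cL}\beta\,\omega(L/\log L).$$

The result follows from Lemma 3.4 with $E=2L$. **Q.E.D.**

## 5. LOWER BOUNDS

All the MDPs obtained in this section have $U(x)=C$. Their lower bounds hold however ties are broken.

### 5.1. The Special Case

In the following construction, the cost of each policy contains an oscillation that steers the algorithm to the next policy on a prescribed list.

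**Lemma 5.1:** Let $q_0\le q_1\le\cdots$ be a finite or infinite sequence of powers of 2, with $q_{t+1}\le2q_t$ and $\sum_tq_t^{-m}\le1$. Suppose that $q_0$ is sufficiently large in terms of $m$ and $\rho$, and let $\ell_t=\prod_{j\le t}(24q_j)^{-1}$. Then there are data $g,P$ and an initial policy, all independent of $\alpha$, such that:

a) A.1–A.4 hold with $K=7$, and the accessibility condition holds with rate $\rho$ for every $k$.

b) Every run from this policy has $\beta\|e_t\|_\infty\ge\ell_t$, for all indices $t$ of the sequence.

**Proof:** Take $S=[0,1]^n$. Let $f_t(y)=\pm\sin(2\pi q_ty_1)$, with the sign chosen separately on each of the $q_t$ periods. Then $f_t$ is $2\pi q_t$-Lipschitz, $\int f_t=0$, and $\langle f_t,f_t\rangle=1/2$.

The signs can be chosen inductively so that $|\langle f_s,f_t\rangle|\le1/8$ for all $s<t$. Indeed, for random signs, Hoeffding's inequality bounds the probability of failure by $2te^{-q_t/128}$. This is less than 1, since $t\le q_t^m$ and $q_t$ is large. If the sequence ends at $t$, put $f_{t+1}=0$.

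Place dyadic cubes of sides $1/q_t$ in $C$, in order, with disjoint interiors. This is possible because their sizes are nonincreasing and their total volume is at most 1. Let $u_t$ be their centers, and let $\phi_t(u)=(1-2q_t|u-u_t|)^+$. Define

$$P(y|x,u)=1-\sum_t\frac{\phi_t(u)f_t(y)}{q_t},\qquad g(x,u)=\sum_t\phi_t(u)\,\ell_t\big(2+f_{t+1}(x)\big).$$

The density $P$ is $2\pi$-Lipschitz in $y$ and 2-Lipschitz in $u$, and $\rho\le P\le2$. The cost $g$ is 1-Lipschitz in each variable. This proves (a). Since $g\ge0$ and $g(x,0)=0$, we have $J^*=0$.

Start from $\mu_0\equiv u_0$, and suppose that $\mu_t\equiv u_t$. Then $J_t\ge\ell_t/\beta$. Because $P$ does not depend on $x$, the function $J_t$ equals $\ell_tf_{t+1}$ plus a constant. The next policy therefore minimizes $\sum_j\phi_j(u)H_j(x)$, where

$$H_j(x)=\ell_j\big(2+f_{j+1}(x)\big)-\alpha\ell_t\langle f_j,f_{t+1}\rangle/q_j .$$

For $j\le t$, we have $H_j>0$. For $j>t+1$, we have $H_j\ge-\alpha\ell_t/(8q_{t+1})$. On the other hand,

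$$H_{t+1}\le3\ell_{t+1}-\frac{\alpha\ell_t}{2q_{t+1}}\le-\frac{\alpha\ell_t}{4q_{t+1}} .$$

Thus $u_{t+1}$ is the unique minimizer at every state, and (b) follows by induction. **q.e.d.**

**Theorem 5.1:** Let $K\ge7$. Among the problems satisfying the accessibility condition:

a) For each $t\ge1$, there is one with a run such that $\beta\|e_t\|_\infty\ge(ct^{-1/m})^t$, where $c$ depends only on $m,\rho$.

b) There is a single pair $(g,P)$ with a run such that $\beta\|e_t\|_\infty=\exp\big(-(1/m+o(1))\,t\log t\big)$ as $t\to\infty$, uniformly in $\alpha$.

**Proof:** For (a), apply Lemma 5.1 to $t+1$ equal terms of size $O(t^{1/m})$. For (b), let $q_t$ be the least power of 2 above $[(t+t_0)\log^2(t+t_0)]^{1/m}$, where $t_0$ is a large constant. Lemma 5.1 gives the lower estimate, and Theorem 4.1 gives the upper one. **Q.E.D.**

### 5.2. The General Case

**Theorem 5.2:** Let $m\ge2$, and let $K$ exceed a suitable constant depending only on $m$. Then

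$$N(\alpha,\epsilon)=\Omega\left(\frac{L}{\log(1+\beta L^{1/m})}\right).$$

**Proof:** We construct a finite MDP in which two states take turns making small improvements. We then convert it into a problem satisfying A.1–A.4.

*Step 1: Encoding the time.* Let $L$ be large, and put

$$q=\lceil L^{1/m}\rceil,\qquad\zeta=(1+768\beta q)^{-1},\qquad h=\log(1/\zeta),\qquad\ell_t=\frac{\zeta^{2t}}{q\beta}.$$

Note that $\zeta\le\alpha^2$. Let $r\ge0$ be the least integer with $4^rh\ge1$, and let $\tau=q^m4^r-1$. Each $t\in\{0,\ldots,\tau\}$ has a *block* $\iota=\lfloor t/4^r\rfloor$. Its remainder modulo $4^r$ has base-4 digits $t^{(1)},\ldots,t^{(r)}$, the most significant first.

Assign to the blocks vectors $\varepsilon^\iota\in\{+,-\}^q$, any two of which differ in at least $q/4$ places. A random assignment succeeds with positive probability, since $q^{2m}e^{-q/8}<1$.

Let $Z$ consist of the symbols $(l,\pm)$, $1\le l\le q$, and $[j,b]$, $1\le j\le r$, $0\le b\le3$. Let $p_t$ be the measure on $Z$ with mass $1/(2q)$ at each $(l,\varepsilon^\iota_l)$ and mass $4^{-j}$ at each $[j,t^{(j)}]$. Its total mass $\bar p<1$ does not depend on $t$. Let $F_t$ be its support, and put $F_{\tau+1}=\emptyset$.

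Enumerate $\{0,\ldots,q-1\}^m$ as $\mathbf z_\iota$, and $\{0,1\}^2\times\{0\}^{m-2}$ as $\mathbf y_0,\ldots,\mathbf y_3$. Define

$$u_t=\frac{\mathbf z_\iota}{2q}+\frac1{2q}\sum_{j=1}^r3^{-j}\,\mathbf y_{t^{(j)}}\in[0,\tfrac12]^m,\qquad u_*=(1,\ldots,1).$$

For $s\ne t$, let $j(s,t)=0$ if the blocks differ, and otherwise let $j(s,t)$ be the first position at which the digits differ. With $j=j(s,t)$, we have

$$|u_s-u_t|\ge\frac{3^{-j}}{4q},\qquad1-\zeta^{2|s-t|}\le32\cdot4^{-j},\qquad p_s(Z\setminus F_t)\ge\frac{1-\zeta^{2|s-t|}}{32}. \tag{5.1}$$

The first inequality follows from the definition of $u_t$. If $j=0$, the other two hold because $p_s(Z\setminus F_t)\ge1/8$. If $j\ge1$, they hold because $|s-t|<4^{r-j+1}$, $4^rh<4$, and $p_s(Z\setminus F_t)\ge4^{-j}$.

*Step 2: The finite problem.* The states are $O,W,A_0,A_1$ and two copies $Z_0,Z_1$ of $Z$. The control set is $V=\{u_*,u_0,\ldots,u_\tau\}$. Let

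$$\beta'=\beta+\alpha(1-\alpha^2)\bar p/q,$$

so that $\beta'\le3\beta$ and $1-\beta'\ge\alpha^3$. The dynamics are as follows, and all costs not mentioned are zero.

- The state $O$ is absorbing.
- At $W$, the control $u_*$ leads to $A_0$, and every other control leads to $A_1$.
- At a state of $Z_i$, the control $u_*$ leads to $W$. Every other control is *direct*: it leads to $A_i$ with probability $\alpha$, and to $O$ otherwise.
- At $A_i$, the control $u_*$ leads to $A_{1-i}$ with probability $\zeta/\alpha$, and to $O$ otherwise.
- At $A_i$, the control $u_s$ costs $\beta'\ell_s$. It leads to $z\in Z_i$ with probability $p_s(z)/q$, and otherwise stays at $A_i$.

Since $u_*$ is free everywhere, $J^*=0$.

For $t\le\tau$ and $i=t\bmod2$, define $\mu_t$ as follows. The state $A_i$ uses $u_t$, the state $A_{1-i}$ uses $u_*$, and $W$ moves to $A_i$. All states of $Z_i$ use a direct control. A state of $Z_{1-i}$ uses a direct control if it belongs to $F_{t+1}$, and moves to $W$ otherwise. Substitution into $J_t=T_{\mu_t}J_t$ gives $J_t(O)=0$ and:

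| State | $A_i$ | $A_{1-i}$ | $W$ | $Z_i$ | $Z_{1-i}$, in $F_{t+1}$ | $Z_{1-i}$, not in $F_{t+1}$ |
|---|---|---|---|---|---|---|
| $J_t/\ell_t$ | $1$ | $\zeta$ | $\alpha$ | $\alpha^2$ | $\alpha^2\zeta$ | $\alpha^2$ |

We check that $T_{\mu_{t+1}}J_t=TJ_t$ for $t<\tau$. At $W$, the better destination is $A_{1-i}$. On $Z_{1-i}$, the direct controls are better. On $Z_i$, all controls tie. At $A_i$, the control $u_*$ gives $\zeta^2\ell_t\le\alpha^4\ell_t$, while each $u_s$ gives more than $(1-\beta')\ell_t\ge\alpha^3\ell_t$.

At $A_{1-i}$, the control $u_*$ gives $\zeta\ell_t$, and $u_s$ gives

$$\beta'\ell_s+(1-\beta')\zeta\ell_t+\frac{\alpha^3(1-\zeta)\ell_t}{q}\,p_s(Z\setminus F_{t+1}).$$

For $s=t+1$, the last term vanishes and the total is less than $\zeta\ell_t$. For any other $s$, use $1-\zeta=768\beta q\zeta$, $\alpha^3\ge1/8$ and (5.1). The last term is then at least

$$3\beta\zeta\ell_t\big(1-\zeta^{2|s-t-1|}\big)\ge\beta'(\ell_{t+1}-\ell_s).$$

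So $u_{t+1}$ is a minimizer, and $\mu_0,\ldots,\mu_\tau$ is the beginning of a run. The table also shows that $J_{t+1}<J_t$ at every state other than $O$.

*Step 3: A continuous state space.* Give width $w_y=1$ to $O,W,A_0,A_1$, width $1/q$ to the states $(l,\pm)$, and width $(3/4)^j$ to the states $[j,b]$. The widths sum to at most 32. The costs lie in $[0,3]$, and for $v,v'\in V$ the transition probabilities and costs satisfy

$$p(y|x,v)\le w_y^2,\qquad|p(y|x,v)-p(y|x,v')|\le4w_y|v-v'|,\qquad|g(x,v)-g(x,v')|\le384|v-v'|. \tag{5.2}$$

The first bound is immediate. The other two are immediate for pairs involving $u_*$, since $|u_*-u_s|\ge1/2$. For the pair $u_s,u_t$, the probabilities of $(l,\pm)$ differ only if $j(s,t)=0$, and then by $1/(2q^2)$. Those of $[j,b]$ differ only if $j(s,t)\le j$, and then by $w_y3^{-j}/q$. The costs differ by at most $(3/q)(1-\zeta^{2|s-t|})$. Hence (5.2) follows from (5.1).

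Arrange consecutive intervals of lengths $w_y/32$ in $[0,1]$, in the order $O,Z_0,W,Z_1,A_0,A_1$. Replace each state $y$ by a slab, namely the middle third of its interval times $[0,1]^{n-1}$. Let $S$ be the union of the slabs, and spread each transition uniformly over the destination slab.

The density on slab $y$ is $96\,p(y|x,v)/w_y\le96w_y$. Distinct slabs $y,y'$ are at least $(w_y+w_{y'})/96$ apart. Slabs with different costs or outgoing transitions are at least $1/96$ apart, since the states within each $Z_i$ have identical data. By (5.2), A.1, A.2 and A.4 hold for controls in $V$, with an absolute constant.

*Step 4: Removing the ties.* For each $v\in V$ and $1\le s\le\tau$, add a control $v^s\in C$ with the same data as $v$. Take these points distinct and so close to $v$ that the Lipschitz constants at most double.

At the states $x$ with $\mu_s(x)=v$, modify $v^s$ by diverting a fraction $\xi_s>0$ of its transition probability to $O$ and adding $\xi_s\alpha P_sJ_s(x)$ to its cost. At such a state, the expression minimized in $TJ_t$ changes, for the control $v^s$, by

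$$-\xi_s\,\alpha P_s(J_t-J_s)(x).$$

This is zero for $s=t$, so the policy $x\mapsto(\mu_t(x))^t$ has cost $J_t$. It is nonnegative for $s<t$, and strictly negative for $s=t+1$ and $x$ outside $O$.

Choose $\xi_1>\xi_2>\cdots$ decreasing sufficiently fast. Then, for $t<\tau$, the control $(\mu_{t+1}(x))^{t+1}$ is the unique minimizer at every $x$ outside $O$. There are finitely many slabs and controls, all separated from one another. If $\xi_1$ is small enough, the constant in A.1, A.2 and A.4 therefore increases by at most 1.

*Step 5: A continuous control space.* Let $V'$ be the enlarged control set, and let $\mathsf n(w)$ be the first nearest point of $V'$ to $w\in\mathbb R^m$. For $u\in C$, let $w$ be uniform on the cube of radius $\delta(u)={\rm dist}(u,V')$ centered at $u$. Define $g$ and $P$ at $u$ as the expectations of their values at $\mathsf n(w)$. This leaves the data on $V'$ unchanged, and preserves A.4 and the Lipschitz bounds in $x$ and $y$.

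To check the Lipschitz bound in $u$, let $\varrho=|u-u'|$ and $\delta=\delta(u)\ge\delta(u')$. We may assume $\delta>0$. The corresponding points $w,w'$ always satisfy $|\mathsf n(w)-\mathsf n(w')|\le6\delta+\varrho$. If $\delta>2\varrho$, both cubes contain the cube of radius $\delta-2\varrho$ about $u$. Thus $w,w'$ can be coupled to differ with probability at most $\min\{1,2m\varrho/\delta\}$. The expectation of $|\mathsf n(w)-\mathsf n(w')|$ is then at most $(12m+1)\varrho$. Consequently, A.1–A.4 hold with a constant depending only on $m$.

Every control is now a mixture of controls in $V'$. Outside $O$, a minimizing mixture must be concentrated on the unique minimizer of Step 4. On $O$, all controls have the same data. Hence every run from $\mu_0$ has the costs $J_0,\ldots,J_\tau$. We still have $J^*=0$.

Finally, let $t\le L/(4h)$. Then $t\le\tau$, because $\tau+1\ge L/h$. For large $L$,

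$$\|e_t\|_\infty\ge\ell_t\ge\frac{e^{-L/2}}{q\beta}>\epsilon .$$

Therefore $N(\alpha,\epsilon)\ge L/(4h)$. Since $h\le1536\log(1+\beta L^{1/m})$, the result follows. **Q.E.D.**

### 5.3. The Worst-Case Number of Iterations

Theorems 4.1, 4.2, 5.1 and 5.2 combine as follows.

**Theorem 5.3:** Let $K$ exceed a suitable constant depending only on $m$.

a) For every $m\ge1$, Eq. (1.2) holds. The same formula holds for $N(\alpha,\epsilon)$ when $\alpha$ is fixed and $\epsilon\downarrow0$.

b) For every $m\ge2$, Eq. (1.1) holds for all $t\ge1$, and Eq. (1.3) holds for all large $L$. The two sides of (1.3) differ by a factor $O((\log L)^{1/m})$.

### 5.4. A Comparison With Earlier Results

1. Puterman and Brumelle [15] identify policy iteration with Newton's method. They obtain convergence of order greater than one when the minimizing kernel depends regularly on the cost function. Santos and Rust [17] prove quadratic and superlinear convergence for discretized growth models, and examine how the constants depend on the grid. Theorem 5.1(b) shows that A.1–A.4 and accessibility do not imply convergence of any order greater than one.

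2. Superlinear convergence without an explicit rate is proved in [3] for finitely many states and compact control sets, and in [10] for a class of elliptic problems. For controlled diffusions, geometric rates appear in [12], and quadratic rates under additional assumptions in [13]. Iteration counts of the type $\log/\log\log$ arise for the scalar Newton method in fractional optimization; see [16]. Our bounds are global, uniform over the class, and sharp in the exponent.

3. For finite MDPs, the bounds of [19], [7], [18] and [1] grow with the number of state–control pairs, so they deteriorate as a grid is refined. Their proofs eliminate one action at a time. Lemma 3.3 can be viewed as a metric counterpart of that idea, applied to all states simultaneously. The exponential lower bounds of [6] and [20] concern finite models with no uniform Lipschitz bound. Like those constructions, ours hides a large improvement behind a succession of small ones.

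4. Several of the tools are classical. Lemma 3.2 is the packing estimate familiar from greedy Steiner trees [9]. The kernels $R_j$ come from the splitting technique for Markov chains [14]. Step 5 above is a Whitney-type extension in the spirit of [11].

## 6. EXTENSIONS

### 6.1. Discretized Problems

The proof of Theorem 4.1 uses only the following properties:

- $P$ is bounded, and is Lipschitz in $u$;
- $g$ has bounded oscillation;
- in the special case, accessibility holds and $J^*$ has bounded oscillation.

For grid-sizes at most $1/(2K)$, the discretized densities of [4, Section 3] are samples of $P$ divided by a normalizing factor that is at least $1/2$ and $K$-Lipschitz in $u$. They are therefore bounded by $2K$ and $6K^2$-Lipschitz in $u$. On sufficiently fine grids, they inherit accessibility with rate $\rho/2$, and the optimal costs have uniformly bounded oscillation [4, Theorems 4.2 and 4.1(b′)]. Hence Theorem 4.1 holds for policy iteration on the discretized problems, with a constant independent of the grid-size.

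### 6.2. Finite Control Sets

Suppose that every $U(x)$ has at most $A$ elements. In Lemma 3.2, $\delta_i$ is then nonzero only at the last occurrence of a control. We may thus replace $\Phi(p)$ by $A$, and the bound of Theorem 4.1 becomes $\beta^{-1}(cA/\tau)^\tau$.

### 6.3. Conclusions

On problems with Lipschitz densities, the worst-case convergence of policy iteration is factorial, with exponent equal to the reciprocal of the control dimension. Accessibility makes this rate uniform in the discount factor.

Three gaps remain. We do not know whether any part of the factor $(\log L)^{1/m}$ in (1.3) is necessary. For $m=1$, the count (1.2) is asymptotically exact, but the error bounds of Theorems 4.1 and 5.1 differ by a factor $\log t$ per step. Also for $m=1$, we have not proved a counterpart of Theorem 5.2.
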